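# ON THE DESIGN-CONSISTENCY OF PSEUDO-BAYES ESTIMATORS FOR BINARY AND COUNT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a normal model, a Bayes estimator of a finite population mean can be made design-consistent by conditioning only on the survey-weighted mean. We determine how far this extends to Bernoulli and Poisson models without covariates. We assume a regular prior, weights with bounded ratios and a weighted mean away from the boundary of its range. If the $n$ weights are proportional to integers not exceeding $M$, the estimator differs from the weighted mean by $O(\min\{1,M/n\})$. A stratified design attains this order once $M$ and $n$ exceed a constant. In the worst case, therefore, design-consistency is inherited exactly when $M=o(n)$, and first-order equivalence holds exactly when $M=o(\sqrt n)$. For binary data with independent, smoothly distributed random weights, we find a sharp threshold at which $M$ is exponential in $n$.

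**1. Introduction.** Lahiri and Mukherjee [13] showed that, in the normal, Bernoulli and Poisson models, a hierarchical Bayes estimator of a finite population mean approaches the unweighted sample mean. They restored design-consistency by an additive correction. Their corrected estimator is no longer a posterior mean, and it is natural to ask whether this loss can be avoided.

For normal data it can. Prasad and Rao [17] and You and Rao [20] base the inference on the survey-weighted mean alone; see also Guadarrama, Molina and Rao [10]. Lahiri and Mukherjee left the nonnormal extension of this approach unresolved, because the distribution of a weighted sum is hard to handle. Other methods for nonnormal data avoid that distribution. Examples are model-assisted prediction [12], weighted pseudo-likelihoods [19] and working likelihoods based on an effective sample size [5]; see [16] and [18] for reviews. We know of no earlier design-consistency result for exact conditioning with discrete data.

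In Section 2 we study exact conditioning in the two discrete models of [13]. The obstacle turns out to be arithmetic: a weighted total of integers can reveal the unweighted total. Under bounded weight ratios and mild conditions on the prior and the mean, we obtain matching upper and lower bounds for this effect. They show when the correction of [13] can be replaced by conditioning. Section 3 extends both bounds to unknown hyperparameters.

The upper bound rests on an approximation to the means of independent variables conditioned on a weighted sum. For equal weights, such approximations go back to Hájek [11]; see also [6] and [4]. For general integer constraints, Barvinok and Hartigan [2] give Gaussian approximations under conditions that ensure a local limit theorem. In our range of weights a local limit theorem can fail. Our bound may be viewed as a counterpart, for conditional means, of the proximity theorem of Eisenbrand and Weismantel [7] for optimal solutions of integer programs.

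In Section 4 we consider binary data with random weights. Phase transitions for random subset sums are well known [3, 15]. Here the weights are related to the observations, and the threshold for consistency is the smaller of two entropies. The longer proofs are collected in the Appendix.

**2. The pseudo-Bayes estimator and its limiting behavior.** Let $\overline Y$ be the mean of the values $Y_1,\dots,Y_N$ of a finite population. In the working model these values are, given $\theta$, independent with common mean $\mu(\theta)$. They are either Bernoulli, with $\mu(\theta)=e^\theta/(1+e^\theta)$, or Poisson, with $\mu(\theta)=e^\theta$. The prior density $\varpi$ of $\theta$ is positive and continuously differentiable, and may be improper.

Label the sampled units $1,\dots,n$. Let $y_i$ be their observed values and $w_i>0$ their survey weights. Put
$$
S=\sum_{i=1}^nY_i,\qquad T=\sum_{i=1}^n w_iY_i,\qquad t=\sum_{i=1}^n w_iy_i,\qquad W=\sum_{i=1}^n w_i .
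$$
The sample mean is $\bar y_s$, and the weighted mean is $\bar y_w=t/W$. Treating the weights as constants, define the *pseudo-Bayes estimator*
$$
\widehat Y^{\rm PB}=E[\overline Y\mid T=t]=\frac1N E[S\mid T=t]+\Big(1-\frac nN\Big)E[\mu(\theta)\mid T=t]. \tag{2.1}
$$
For equal weights this is the ordinary Bayes estimator. As in [13], we study it with the observations held fixed.

Multiplying all weights by a constant does not change (2.1). We define the *height* of the weights as the least $M$ such that they are proportional to positive integers not exceeding $M$. It is infinite if there is no such $M$. We use the following regularity conditions, in which $A\ge1$ and $K\ge2$ are fixed.

(R.1) $-A(1+|\theta|)\le \operatorname{sgn}(\theta)\,\varpi'(\theta)/\varpi(\theta)\le A$ for all $\theta\ne0$.

(R.2) $\max_iw_i\le K\min_iw_i$.

(R.3) $\bar y_w=\mu(\theta_0)$ for some $|\theta_0|\le A$.

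Every normal prior satisfies (R.1) for some $A$. Except where noted, $c$, $C$, $n_0$ and the constants implied by $O(\cdot)$ are positive and depend only on $A$ and $K$. Their values may change from line to line.

LEMMA 2.1. *Let $Y_1,\dots,Y_n$ be independent, all Bernoulli or all Poisson, with means $\mu(\theta_i)$, where $|\theta_i|\le A$. Let the $w_i$ be integers in $[M/K,M]$. If $t=ET$ and $P(T=t)>0$, then*
$$
\sum_{i=1}^n\big|E[Y_i\mid T=t]-EY_i\big|\le CM .
$$

REMARK 2.1. The bound does not depend on $n$. No condition is placed on the divisibility properties of the weights, and $P(T=t)$ may be exponentially small.

The lemma yields the upper bound.

THEOREM 2.1. *Assume* (R.1)–(R.3) *and $n\ge n_0$. If the weights have height at most $M\le\infty$, then, in both models,*
$$
|\widehat Y^{\rm PB}-\bar y_w|\le C\,\frac{\min(M,n)}{n}.
$$

To see that this order is attained, take $M,n\ge4$ and $h=\lfloor\min(M,n)/4\rfloor$. Use stratified simple random sampling from the following population.

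| Stratum | Sample size | Population size | Value of every unit |
|---|---|---|---|
| 1 | $h$ | $4h-1$ | 1 |
| 2 | $n_2=\lfloor n/2\rfloor-h$ | $2n_2$ | 1 |
| 3 | $n_3=\lceil n/2\rceil$ | $2n_3$ | 0 |

The inverse inclusion probabilities are proportional to $4h-1$, $2h$ and $2h$. They have height at most $M$ and ratios below 2. Every sample gives $\bar y_w=\overline Y\in[1/3,2/3]$.

THEOREM 2.2. *Assume* (R.1) *and $n\ge n_0$. For this population and design, in both models and for every sample,*
$$
\overline Y-\widehat Y^{\rm PB}\ge\frac{\min(M,n)}{20n}-\frac Cn .
$$

The two theorems give the following thresholds.

COROLLARY 2.1. *Fix $A\ge2$, $K\ge2$ and a prior satisfying* (R.1). *Let $\Delta_n$ be the supremum of $|\widehat Y^{\rm PB}-\bar y_w|$ over all populations and weighted samples of size $n$ that satisfy* (R.2) *and* (R.3) *and have height at most $M_n$. In both models,*
$$
\Delta_n\to0\iff M_n=o(n),\qquad\quad \sqrt n\,\Delta_n\to0\iff M_n=o(\sqrt n).
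$$

Thus, if $M_n=o(n)$ and these conditions hold with design probability tending to one, $\widehat Y^{\rm PB}$ is design-consistent whenever $\bar y_w$ is. If $M_n=o(\sqrt n)$, it also inherits any root-$n$ limit distribution of $\bar y_w$. The example shows that neither growth condition can be relaxed.

REMARK 2.2. In the example with $M=n$, the error stays away from zero. If one unsampled unit is added to stratum 1, the height drops to 2 and the error becomes $O(1/n)$. The corrected estimator of [13] has no such instability. Under (R.1)–(R.3) it is always within $O(1/n)$ of $\bar y_w$, by Theorem 2.1 for equal weights.

REMARK 2.3. Theorem 2.1 also provides a repair for arbitrary weights satisfying (R.2). Replace $w_i$ by $\lceil Mw_i/\max_jw_j\rceil$ before conditioning. Since the data are nonnegative, this multiplies $\bar y_w$ by a factor between $(1+K/M)^{-1}$ and $1+K/M$. For large $M$, under (R.1) and (R.3), the resulting posterior mean is within $O(1/M+M/n)$ of the original $\bar y_w$.

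**3. Pseudo-hierarchical Bayes estimator and its limiting behavior.** Now consider $m$ areas, each following the model of Section 2 with its own parameter $\theta_k$. We use the hierarchical prior of [13] on the canonical scale. Given $(\beta,r)$, the $\theta_k$ are independent $N(\beta,r^{-1})$. The prior density of $(\beta,r)$ is proportional to $r^{b/2-1}e^{-ar/2}$, where $a,b>0$. Let $T_k$ be the weighted total in area $k$. We estimate the mean of area $m$ by $E[\overline Y_m\mid T_1,\dots,T_m]$.

THEOREM 3.1. *Theorems 2.1 and 2.2 hold for this estimator, with* (R.1) *omitted and with $n$, $M$,* (R.2) *and* (R.3) *referring to area $m$. The constants may also depend on $a$, $b$ and $m$. They do not depend on the sample sizes, weights or observations in the other areas.*

PROOF. Let $L_k(\theta_k)\in(0,1]$ be the probability of the observed value of $T_k$. Integrating out $\beta$ and $r$, as in [13], shows that the estimator is (2.1) with the prior
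$$
\varpi(\theta_m)=\int\Big\{a+\sum_{k=1}^m(\theta_k-\bar\theta)^2\Big\}^{-(b+m-1)/2}\prod_{k<m}L_k(\theta_k)\,d\theta_k .
$$
The integral is finite because $b>0$. The logarithmic derivative of the integrand with respect to $\theta_m$ has absolute value at most
$$
\frac{(b+m-1)|\theta_m-\bar\theta|}{a+(\theta_m-\bar\theta)^2}\le\frac{b+m-1}{2\sqrt a}.
$$
The same bound holds for $|\varpi'/\varpi|$, which gives (R.1). ∎

**4. Random weights.** Theorem 2.2 uses weights with a special arithmetic relation. We now show that random weights can have much greater height before consistency is lost.

Consider the Bernoulli model. For each $n$, fix $y\in\{0,1\}^n$ and an integer $M=M_n$. We assume the following.

(R.4) The $w_i$ are independent random integers in $[M/K,M]$, and their mass functions satisfy $\sum_{j\in\mathbb Z}|g_i(j+1)-g_i(j)|\le K/M$.

The distribution $g_i$ may depend on $y_i$, as happens under informative sampling. Let $H(p)=-p\log p-(1-p)\log(1-p)$.

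THEOREM 4.1. *Assume* (R.4), *and fix a proper prior satisfying* (R.1). *Suppose that $\bar y_s\to p_s$ and that $\bar y_w\to p_w$ in probability, where $p_s\ne p_w$ lie in $(0,1)$. Suppose also that $M\to\infty$ and $n^{-1}\log M\to\alpha\in[0,\infty]$. Put*
$$
\alpha^*=\min\{H(p_s),H(p_w)\}.
$$

(i) *If $\alpha<\alpha^*$, then $\widehat Y^{\rm PB}\to p_w$ in probability.*

(ii) *If $\alpha>\alpha^*$, then $P(|\widehat Y^{\rm PB}-p_w|>\eta)\to1$ for some $\eta>0$. If $\alpha>H(p_s)$, then $\widehat Y^{\rm PB}\to p_s$ in probability.*

REMARK 4.1. The two entropies correspond to different failures. Above $H(p_s)$, the posterior recovers the entire sample from its weighted total. Between $H(p_w)$ and $H(p_s)$, when the former is smaller, no binary vector with mean near $p_w$ has the observed weighted total.

**5. Concluding remarks.** For discrete data, conditioning on the weighted mean is not a general substitute for the correction of [13]. Under (R.1)–(R.3), it preserves consistency for all weights of height $o(n)$, and this range cannot be enlarged. We have not treated covariates, which would require conditioning on several weighted totals, or weights with unbounded ratios. Theorem 4.1 does not cover count data or the critical value $\alpha=\alpha^*$.

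## APPENDIX

We first prove three lemmas about random signs. The first shows that conditioning on a congruence changes few coordinates. Its proof uses the last-exit decomposition familiar from loop-erased walks [14].

LEMMA A.1. *Let $q\ge1$, $z$ and $w_1,\dots,w_n$ be integers. Suppose that $\Omega=\{\varepsilon\in\{\pm1\}^n:w\cdot\varepsilon\equiv z \pmod q\}$ is nonempty. A uniform element of $\Omega$ and a uniform element of $\{\pm1\}^n$ can be coupled so that they always differ in fewer than $q$ coordinates.*

PROOF. Choose $\varepsilon\in\Omega$, $\xi\in\{\pm1\}^n$ and an ordering of the indices, independently and uniformly. Consider the walk on $\mathbb Z/q\mathbb Z$ that starts at 0 and takes the steps $w_i(\varepsilon_i-\xi_i)$ in this order.

Cut off the part of the walk up to its last visit to the starting point. This is a loop, possibly empty. If the walk continues, cut off one single step, and repeat from the new position. The loops have distinct base points, so there are fewer than $q$ single steps.

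Within each loop, reverse the order of the indices and interchange $\varepsilon_i$ with $\xi_i$. This preserves $w\cdot\varepsilon$ modulo $q$. Each loop is now traversed backward and visits the same points, so the new walk is cut at the same times. The operation is therefore an involution on the finite set of triples, and it preserves the uniform distribution. The new $\varepsilon$ is uniform on $\Omega$ and agrees with the old $\xi$ except at the single steps. ∎

The second lemma takes the place of a local limit theorem. Passing to a common divisor of many weights is an idea from the study of dense subset sums [9]. Averaging two opposite shifts is a standard device for Gaussian sums over lattices; compare [1]. We also use the theorem of Fine and Wilf [8]: a finite sequence of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.

Let $b_k(x)=4^{-k}\binom{2k}{k+x}$, the mass function of half the sum of $2k$ random signs.

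LEMMA A.2. *For each integer $j\in[M/K,M]$, let $k_j\ge0$ be an integer, and let $k=\sum_jk_j>0$. There is a positive integer $h\le M$ with the following property. Let $X_j$, for $h\mid j$, be independent with mass functions $b_{k_j}$, and put $R(\zeta)=P(\sum_{h\mid j}jX_j=\zeta)$. If $\zeta\in h\mathbb Z$ and $D:=12M+6K|\zeta|/M\le k/2$, then*
$$
R(\zeta)\ge R(0)\exp(-4D^2/k). \tag{A.1}
$$
*Moreover, $R$ is even, $R\le R(0)$, and, for all integers $\zeta,\zeta'$,*
$$
|R(\zeta)-R(\zeta')|^2\le2R(0)\{R(0)-R(\zeta-\zeta')\}. \tag{A.2}
$$

PROOF. For any $h$,
$$
R(\zeta)=\int_0^1e^{2\pi iu\zeta}\prod_{h\mid j}\cos^{2k_j}(\pi ju)\,du .
$$
The product is nonnegative. This gives $R\le R(0)$ and, by the Cauchy–Schwarz inequality, (A.2). It also shows that $R(0)$ does not decrease when the $k_j$ are decreased. Evenness is clear.

*Choice of $h$.* Form a list with $\lfloor6Mk_j/k\rfloor$ copies of each $j$. It has at least $5M$ entries. Let $h$ be the largest integer that divides at least $M+4M/h$ of the entries. The value 1 qualifies, and $h\le M$. Since at least $M$ entries are divisible by $h$, we have $\sum_{h\mid j}k_j\ge k/6$.

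Let $I=h\mathbb Z\cap[-M,M]$, and start with $J=\{0\}$. As long as some unused entry $j$ divisible by $h$ makes $I\cap(J+\{-j,0,j\})$ larger than $J$, replace $J$ by that set and mark the entry as used. At most $2M/h$ entries are used, so at least $M+2M/h$ entries divisible by $h$ remain. Their greatest common divisor is $h$, since a value of $2h$ or more would contradict maximality.

When the process stops, the indicator of $J$, read along $I$, has period $j/h$ for each of these remaining entries. Its length is $2\lfloor M/h\rfloor+1$. By repeated use of the Fine–Wilf theorem it is constant, so $J=I$. Hence every element of $I$ can be written as $\sum_{h\mid j}jv_j$ with integers $|v_j|\le6Mk_j/k$.

*Representation of $\zeta$.* Form a second list with $\lfloor6(M+K|\zeta|/M)k_j/k\rfloor$ copies of each $j$ divisible by $h$. It has at least $K|\zeta|/M$ entries, so its sum is at least $|\zeta|$. Some partial sum therefore differs from $|\zeta|$ by an element of $I$. It follows that
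$$
\zeta=\sum_{h\mid j}jv_j,\qquad v_j\in\mathbb Z,\qquad |v_j|\le Dk_j/k\le k_j/2 .
$$
Omitting indices with $k_j=0$, we have $\sum v_j^2/k_j\le D^2/k$.

*A binomial inequality.* For integers $l\ge1$, $0\le v\le l/2$ and $x$, we claim that
$$
\{b_l(x+v)b_l(x-v)\}^{1/2}\ge e^{-4v^2/l}\,b_{l-v}(x). \tag{A.3}
$$
We may assume that $|x|\le l-v$. As a function of $x$, the ratio $b_l(x+v)b_l(x-v)/b_{l-v}(x)^2$ is proportional to $\prod_{i=l-v+1}^{l+v}(i^2-x^2)^{-1}$. It is thus smallest at $x=0$. For $0\le i<v$ and $d=l-v+i$,
$$
\frac{b_{d+1}(i+1)}{b_d(i)}=\frac{(d+1)(d+1/2)}{(d+i+2)(d+i+1)}\ge(1+2v/l)^{-2}.
$$
Multiplying over $i$ gives $b_l(v)/b_{l-v}(0)\ge e^{-4v^2/l}$, and (A.3) follows.

Finally, sum over integer vectors $x$ with $\sum jx_j=0$. Evenness, the arithmetic–geometric mean inequality and (A.3) give
$$
\begin{aligned}
R(\zeta)&=\frac12\sum_x\Big\{\prod_jb_{k_j}(x_j+v_j)+\prod_jb_{k_j}(x_j-v_j)\Big\}\\
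&\ge e^{-4D^2/k}\sum_x\prod_jb_{k_j-|v_j|}(x_j)\ \ge\ e^{-4D^2/k}R(0).\qquad ∎
\end{aligned}
$$

LEMMA A.3. *Let $w_1,\dots,w_n$ be integers in $[M/K,M]$, and let $\varepsilon$ be uniform on $\{\pm1\}^n$. If $P(w\cdot\varepsilon=z)>0$, then*
$$
\sum_i\big|E[\varepsilon_i\mid w\cdot\varepsilon=z]\big|\le CB,\qquad B:=M+|z|/M .
$$

PROOF. We may assume that $n\ge C_1B$ for a large constant $C_1$, since otherwise the trivial bound $n$ suffices. Split the indices into two halves. It is enough to bound from above the conditional mean of $F(\varepsilon)=\sum c_i\varepsilon_i$, where $|c_i|\le1$ and $c_i=0$ outside one half.

The other half contains $k\ge n/5$ disjoint pairs of indices with equal weights. Let $k_j$ count the pairs of weight $j$, and take $h$ and $R$ from Lemma A.2. Remove the pairs whose weight is divisible by $h$, and let $G$ be the set of all remaining indices. Then $F$ depends only on $\varepsilon_G$. Put
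$$
V=V(\varepsilon_G)=\tfrac12(z-w_G\cdot\varepsilon_G).
$$
Given $\varepsilon_G$, the event $w\cdot\varepsilon=z$ has probability $R(V)$ if $V\in h\mathbb Z$, and zero otherwise. Let $E_*$ denote expectation when $\varepsilon_G$ is uniform subject to $w_G\cdot\varepsilon_G\equiv z\pmod{2h}$. For any function $\Phi$ of $\varepsilon_G$,
$$
E[\Phi\mid w\cdot\varepsilon=z]=E_*[\Phi R(V)]/E_*R(V). \tag{A.4}
$$

By Lemma A.1, we can couple this $\varepsilon_G$ with a uniform $\xi\in\{\pm1\}^G$ so that
$$
|F(\varepsilon_G)-F(\xi)|\le4M,\qquad |V+\tfrac12w_G\cdot\xi|\le2MB. \tag{A.5}
$$
Chebyshev's inequality gives $|V|\le M(2B+\sqrt n)$ with probability at least $3/4$. For large $C_1$, (A.1) applies on this event. Hence
$$
E_*R(V)\ge R(0)\exp\{-C(1+B^2/n)\}. \tag{A.6}
$$

Suppose first that $B^2\ge n$. For $\lambda>0$, Jensen's inequality and (A.4)–(A.6) yield
$$
\lambda E[F\mid w\cdot\varepsilon=z]\le\log E[e^{\lambda F}\mid w\cdot\varepsilon=z]\le CB^2/n+4M\lambda+n\lambda^2/2 .
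$$
Taking $\lambda=B/n$ gives the result.

Now suppose that $B^2<n$. Couple a second vector $\varepsilon_G'$, with the same distribution as $\varepsilon_G$, to $-\xi$ in the same way. Put $V'=V(\varepsilon'_G)$. Then $V+V'\in h\mathbb Z$ and $|V+V'|\le4MB$. By evenness, (A.2) and (A.1),
$$
|R(V)-R(V')|\le CR(0)B/\sqrt n .
$$
Since $E|F(\xi)|\le\sqrt n$, we obtain
$$
2E_*[FR(V)]\le E\big[F(\xi)\{R(V)-R(V')\}\big]+8MR(0)\le CBR(0).
$$
By (A.6), the denominator in (A.4) is at least $cR(0)$. This completes the proof. ∎

**Proof of Lemma 2.1.** Let $Y'$ be an independent copy of $Y=(Y_1,\dots,Y_n)$. Given $Y+Y'$, each $Y_i-Y_i'$ is a sum of random signs, all independent and uniform. In the Poisson case there are $Y_i+Y_i'$ signs. In the Bernoulli case there is one sign if $Y_i+Y_i'=1$, and none otherwise.

The event $\{w\cdot Y=t',\ w\cdot Y'=t\}$ says that $w\cdot(Y+Y')=t'+t$ and that the weighted sum of these signs is $t'-t$. Apply Lemma A.3 given $Y+Y'$, and average. For every attainable $t'$, this gives
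$$
\sum_i\big|E[Y_i\mid T=t']-E[Y_i\mid T=t]\big|\le C(M+|t'-t|/M). \tag{A.7}
$$
We can therefore replace exact conditioning by smoothed conditioning.

Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $Y_i$. We must bound $E[F\mid T=t]$ for $F=\sum c_i(Y_i-\mu_i)$ with $|c_i|\le1$. Subtracting a multiple of $T-t$ does not change this quantity. Subtracting the linear regression of $F$ on $T$, we may assume instead that
$$
|c_i|\le1+K,\qquad \sum_ic_iw_i\sigma_i^2=0. \tag{A.8}
$$

Put $Z=(T-t)/M$ and $\kappa(x)=\{\sin(\tau x)/(\tau x)\}^4$, where $\tau>0$ is a small constant. The Fourier transform of $\kappa$ is bounded and vanishes outside $[-4\tau,4\tau]$. On that interval, the characteristic function $\phi_i$ of $w_i(Y_i-\mu_i)/M$ satisfies $1/2\le|\phi_i(u)|\le e^{-cu^2}$. Also,
$$
E\big[(Y_i-\mu_i)e^{\mathrm{i}uw_i(Y_i-\mu_i)/M}\big]\big/\phi_i(u)=\mathrm{i}uw_i\sigma_i^2/M+O(u^2).
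$$
The linear terms cancel by (A.8), so $|E[Fe^{\mathrm{i}uZ}]|\le Cnu^2e^{-cnu^2}$. Fourier inversion gives $|E[F\kappa(Z)]|\le C/\sqrt n$.

The variance of $Z$ is of order $n$. By the Berry–Esseen theorem, $Z$ lies in any given unit interval with probability at most $C/\sqrt n$. The same theorem gives $P(|Z|\le1/\tau)\ge c/\sqrt n$, if $\tau$ is small enough and $n\ge\tau^{-2}$. Hence
$$
E\kappa(Z)\ge c/\sqrt n,\qquad E[|Z|\kappa(Z)]\le C/\sqrt n .
$$
By (A.7),
$$
|E[F\mid T=t]|\;E\kappa(Z)\le|E[F\kappa(Z)]|+CE[(M+|Z|)\kappa(Z)].
$$
This proves the lemma for $n\ge\tau^{-2}$. For smaller $n$ it is trivial, because $S\le Kt/M\le Cn$ on $\{T=t\}$. ∎

**Proof of Theorem 2.1.** When the height is finite, we may take $M$ equal to it and scale the weights to be integers in $[M/K,M]$. Put
$$
M_*=\min(M,n),\qquad n_e=W^2\Big/\sum_i w_i^2,\qquad x=\theta-\theta_0,\qquad \delta=x\{\mu(\theta)-\bar y_w\}\ge0 .
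$$
Note that $n/K^2\le n_e\le n$. The score function of $T$ is
$$
U(\theta)=\frac{d}{d\theta}\log P_\theta(T=t)=E_\theta[S\mid T=t]-n\mu(\theta).
$$
We first show that, for all $\theta$,
$$
xU\le-cn\delta+CM_*\sqrt\delta,\qquad U=n_e\{\bar y_w-\mu(\theta)\}+O(M_*+n\delta). \tag{A.9}
$$

On $\{T=t\}$ we have $\bar y_w/K\le S/n\le K\bar y_w$. In the Bernoulli case, also $1-S/n\ge(1-\bar y_w)/K$. Thus $S/n$ lies in a fixed compact subset of the range of $\mu$. Consequently there is a constant $x_0\ge1$ such that, for $|x|\ge x_0$,
$$
cn\le cn|\mu(\theta)-\bar y_w|/c_1\le-\operatorname{sgn}(x)\,U\le Cn|\mu(\theta)-\bar y_w|,
$$
where $c_1>0$ is a lower bound for $|\mu(\theta)-\bar y_w|$ on this range. This proves (A.9) for $|x|\ge x_0$.

For $0<|x|\le x_0$, $\delta$ is of order $x^2$. Choose $\gamma$ so that the parameters $\theta_i=\theta-\gamma w_i$ satisfy $\sum w_i\mu(\theta_i)=t$. Since $\theta_0$ lies between the smallest and largest $\theta_i$, we have $1/K\le\gamma w_i/x\le K$. In particular, the $\theta_i$ are bounded. For $x=0$, take $\gamma=0$.

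Replacing $\theta$ by $(\theta_i)$ does not change the distribution of $Y$ given $T=t$. By Lemma 2.1, or by $S\le Cn$ when $M>n$,
$$
U=\sum_i\{\mu(\theta_i)-\mu(\theta)\}+O(M_*).
$$
The first part of (A.9) follows. Expanding $\sum w_i\mu(\theta_i)=t$ about $\theta_0$ gives $\gamma\sum w_i^2=xW+O(Wx^2)$. Therefore
$$
\sum_i\{\mu(\theta_i)-\mu(\theta)\}=-\mu'(\theta_0)\gamma W+O(nx^2)=n_e\{\bar y_w-\mu(\theta)\}+O(nx^2),
$$
which proves the second part.

Now put $\ell=\varpi'/\varpi$. By (R.1) and (R.3), $\operatorname{sgn}(x)\ell\le C$, and both $|\ell|$ and $x\ell$ are at most $C(1+\delta)$. For $n\ge n_0$ the posterior density thus decays at least as fast as $e^{-cn|x|}$. It is proper, and we may integrate by parts. Writing $E_t$ for posterior expectation, we obtain
$$
E_t[x(U+\ell)]=-1,\qquad E_t[U+\ell]=0 .
$$
The first identity and (A.9) give $cnE_t\delta\le C+CM_*(E_t\delta)^{1/2}$. Hence
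$$
E_t\delta\le C(1/n+M_*^2/n^2)\le CM_*/n .
$$
The second identity now gives $|E_tU|\le C$. By (A.9), $E_t\mu(\theta)=\bar y_w+O(M_*/n)$. Finally, $E_tU=E_tS-nE_t\mu(\theta)$, so (2.1) yields
$$
\widehat Y^{\rm PB}=E_t\mu(\theta)+O(1/n)=E_tS/n+O(1/n). \tag{A.10}
$$
This proves the theorem. ∎

**Proof of Theorem 2.2.** Use the weights $4h-1$ and $2h$, and let $S_1$ be the sample total in stratum 1. Then
$$
T=2hS+(2h-1)S_1 .
$$
The observed value of $S_1$ is $h$. Any nonnegative integer vector with the same $T$ has $S_1\equiv h\pmod{2h}$. It therefore has $S_1\ge h$ and $S\le n\bar y_s$. By (A.10), $\widehat Y^{\rm PB}\le\bar y_s+C/n$. On the other hand,
$$
\overline Y-\bar y_s=\frac{n_3}{n}-\frac{n_3}{n+h-1/2}=\frac{n_3}{n}\cdot\frac{h-1/2}{n+h-1/2}\ge\frac h{5n}.
$$
Since $h\ge\min(M,n)/4-1$, the result follows. ∎

**Proof of Theorem 4.1.** Constants may now depend on all fixed quantities. Let $Q$ be the prior predictive distribution on $\{0,1\}^n$, and let $\bar z$ be the mean of a vector $z$. The prior density of $\mu(\theta)$ is positive and continuous on $(0,1)$. Hence, uniformly for $\bar z=k/n$ in a compact subset of $(0,1)$,
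$$
Q(S=k)\ge c/n,\qquad Q(z)=\exp\{-nH(\bar z)+O(\log n)\}. \tag{A.11}
$$
Call $z$ a *solution* if $w\cdot z=w\cdot y$. The posterior distribution of the sample vector is $Q$ conditioned on the set of solutions. With probability tending to one, (R.3) holds for a suitable $A$. By (A.10), it then suffices to locate the posterior mean of $\bar z$.

Condition (R.4) implies $g_i\le K/M$. Thus each fixed $z\ne y$ is a solution with probability at most $K/M$.

*Proof of* (ii). The solutions other than $y$ have expected $Q$-mass at most $K/M$. If $\alpha>H(p_s)$, this is $o(Q(y))$ by (A.11). The posterior then concentrates at $y$, and the estimator tends to $p_s$.

In the remaining case, choose $\alpha'$ with $H(p_w)<\alpha'<\alpha\le H(p_s)$. At most $(n+1)e^{n\alpha'}$ vectors have $H(\bar z)\le\alpha'$, and for large $n$ none of them is $y$. With probability tending to one, none is a solution. The posterior mean of $\bar z$ then lies in the closed interval $\{p:H(p)\ge\alpha'\}$, which excludes $p_w$.

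*Proof of* (i). Fix $\eta>0$ so small that $[p_w-2\eta,p_w+2\eta]$ lies in $(0,1)$, excludes $p_s$, and has $H>\alpha$ throughout. Put $\mathcal Z=\{z:|\bar z-p_w|\le\eta\}$, so that $y\notin\mathcal Z$ for large $n$. The event $\mathcal E=\{|\bar y_w-p_w|\le\eta/2\}$ has probability tending to one. We show that, with probability tending to one, the solutions outside $\mathcal Z$ have $Q$-mass at most $e^{-cn}/M$, while those inside have $Q$-mass at least $c/(nM)$. Since $\eta$ can be arbitrarily small, this proves (i).

*Solutions outside $\mathcal Z$.* Since $\alpha<H(p_s)$, we have $Q(y)\le e^{-cn}/M$. On $\mathcal E$, any other solution outside $\mathcal Z$ satisfies $|w\cdot z/W-\bar z|>\eta/2$.

Fix $z\neq y$, and condition on all weights except one at which $z_i\ne y_i$. At most one value of that weight makes $z$ a solution, and varying it changes $w\cdot z/W$ by $O(1/n)$. The expected mass of these solutions is therefore at most
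$$
\frac KM\,E\,Q\{z:|w\cdot z/W-\bar z|>\eta/4\}\le\frac{2K}{M}e^{-cn}.
$$
The last step is Hoeffding's inequality given $w$ and $\theta$, since the coefficients $w_i/W-1/n$ sum to zero and are $O(1/n)$. Markov's inequality gives the required bound.

*Solutions inside $\mathcal Z$.* Put
$$
\Lambda(j)=Q\{z\in\mathcal Z:w\cdot(z-y)=j\},\qquad \bar\Lambda=\frac1{2M+1}\sum_{|j|\le M}\Lambda(j).
$$
We need a lower bound for $\Lambda(0)$, and we begin with $\bar\Lambda$.

Fix $w$ in $\mathcal E$. Order the units at random, and let $W_k$ be the sum of the first $k$ weights. Then $W_k/W$ has mean $k/n$ and variance $O(1/n)$. Let $k_-$ and $k_+$ be the smallest and largest $k$ with $|k/n-p_w|\le\eta$. For large $n$, $W_{k_-}<t<W_{k_+}$ with probability at least $1/2$. On that event, some $k\in[k_-,k_+]$ has $|W_k-t|\le M$. By exchangeability of $Q$ and (A.11),
$$
\bar\Lambda=\frac1{2M+1}\sum_{k=k_-}^{k_+}Q(S=k)\,P(|W_k-t|\le M)\ge\frac c{nM}\quad\text{on }\mathcal E .
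$$
By Chebyshev's inequality, it remains only to prove
$$
E\{\Lambda(0)-\bar\Lambda\}^2\le Cn^{-3}M^{-2}. \tag{A.12}
$$

VERIFICATION OF (A.12). Let $\chi(j)=1\{j=0\}-(2M+1)^{-1}1\{|j|\le M\}$. The left side of (A.12) equals $\sum_{z,z'\in\mathcal Z}Q(z)Q(z')\Gamma(z,z')$, where
$$
\Gamma(z,z')=E\big[\chi(w\cdot(z-y))\,\chi(w\cdot(z'-y))\big].
$$
We have $\Gamma(z,z)\le C/M$, and $\max_{\mathcal Z}Q\le e^{-cn}/M$ by (A.11). The diagonal terms thus contribute at most $Ce^{-cn}M^{-2}$.

For $z\ne z'$, the supports $I$ and $I'$ of $z-y$ and $z'-y$ are distinct and nonempty. The two vectors are therefore linearly independent. Conditioning on all but two suitable weights gives $|\Gamma(z,z')|\le4K^2/M^2$.

Call a pair *separated* if $I\setminus I'$ and $I'\setminus I$ both have at least $c_0n$ elements. For small $c_0$, the pairs in $\mathcal Z^2$ that are not separated have $Q\times Q$-mass at most $Ce^{-cn}$. Indeed, if either Bernoulli parameter lies outside $[p_w-2\eta,p_w+2\eta]$, membership in $\mathcal Z^2$ is exponentially unlikely. Otherwise each index falls in each of the two difference sets with probability bounded below, independently over indices. Hence these pairs also contribute at most $Ce^{-cn}M^{-2}$.

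For separated pairs we use Fourier inversion on $[-1/2,1/2]$. The transform of $\chi$ satisfies $|\hat\chi(u)|\le C\min(1,M^2u^2)$. Let $\hat g_i(u)=Ee^{2\pi\mathrm{i}uw_i}$. Summation by parts and (R.4) give
$$
|\hat g_i(u)|\le K/(4M|u|).
$$
For $0<|u|\le K/M$, choose an integer $l$ with $K/(2M)\le l|u|\le K/M$. Then $|\hat g_i(lu)|\le1/2$. The inequality $1-|\hat g_i(lu)|^2\le l^2\{1-|\hat g_i(u)|^2\}$ now gives $|\hat g_i(u)|\le e^{-cM^2u^2}$ on this range. Consequently, for any set $J$ of at least $c_0n$ indices,
$$
\int_{-1/2}^{1/2}|\hat\chi(u)|\prod_{i\in J}|\hat g_i(u)|\,du\le Cn^{-3/2}M^{-1}.
$$
In the double Fourier integral for $\Gamma(z,z')$, bound the factors with $i\in I\cap I'$ by one. What remains is a product of two such integrals, with $J=I\setminus I'$ and $J=I'\setminus I$. Thus $|\Gamma(z,z')|\le Cn^{-3}M^{-2}$ for separated pairs, and (A.12) follows. ∎
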